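\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,enumerate,dsfont,cite}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prb}{\mathsf{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Rt}{\mathsf{R}}
\newcommand{\Ds}{\mathsf{D}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Remote State Estimation with Unreliable Feedback: The Price in Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask how many more packets an encoder needs with unreliable acknowledgements to match the distortion that it could achieve with perfect ones. Packets are lost independently with probability $\lambda$, payloads are not quantised, and the decoder's output treats a lost packet as silence. Suppose that each positive or negative acknowledgement is erased with probability $\rho\in(0,1)$. We prove that, if $\lambda\le1/2$, multiplying the packet rate by $1/(1-\rho)$ suffices for every source that the decoder does not influence, every horizon, and every distortion level above the minimum. Unstable Gauss--Markov sources that can be tracked with bounded error need this factor at low rates. For every $\lambda>1/2$ the factor is insufficient for some source, and we determine the worst case within a factor of two. If the decoder may control the source, the worst-case factor is exactly $1+\rho/((1-\lambda)(1-\rho))$ for all $\lambda$. These results are instances of theorems for arbitrary memoryless feedback with a finite alphabet. The upper bounds come from one policy, which requires only the value function of the problem with perfect feedback.
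\end{abstract}

\section{Introduction}
A sensor that reports to a remote monitor can save most of its packets by staying silent while the monitor's estimate is good. To do so over a lossy channel, it must know which packets have arrived, and the acknowledgements that tell it can themselves be lost. Soleymani, Assaad, and Baras~\cite{sab} formulated the resulting tradeoff between the packet rate and the mean square error for Gauss--Markov sources. Their computed tradeoff curves deteriorate as the backward error rate grows. In this article, we ask how far such a curve can move. More precisely, we seek the smallest factor by which the packet rate must be multiplied, whatever the source, to recover the distortion that is available with perfect feedback.

\subsection{Related Work}
With perfect feedback, the encoder knows everything that the decoder knows. Lipsa and Martins~\cite{lipsa}, Nayyar~\emph{et~al.}~\cite{nayyar}, and Chakravorty and Mahajan~\cite{chak} used this property to derive optimal threshold policies, and Pan~\emph{et~al.}~\cite{pan} solved a sampling problem for the Wiener process with packet loss. Gupta~\emph{et~al.}~\cite{gupta} determined when the error can be kept bounded.

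Less is known about imperfect feedback. Nourian~\emph{et~al.}~\cite{nourian} optimised signal-independent policies through an information state. For signal-dependent policies and a linear decoder, the study in~\cite{sab} reduced the encoder's information to the conditional mean and covariance of the estimation mismatch. Tzortzis and Charalambous~\cite{tzortzis} described the encoder's belief under flipped acknowledgements. Planchon~\emph{et~al.}~\cite{planchon} considered remotely controlled Markov chains, gave conditions under which observed actions make acknowledgements unnecessary, and noted that the general problem is unsolved. Systems with different kinds of feedback have been compared for signal-independent sampling~\cite{banawan} and for the reliability of bit streams~\cite{sahai}. We know of no earlier source-independent bound on the gap between the optimal signal-dependent tradeoffs.

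We borrow three ideas. A single message that is repeated until acknowledged takes $1/(1-\rho)$ times as many packets when acknowledgements are erased with probability $\rho$; this is the elementary count for stop-and-wait protocols (see, e.g.,~\cite{bg}). Packets that carry a sequence of future outputs come from packetised predictive control~\cite{quevedo}. Acting under partial observation by means of the fully observed value function is a familiar heuristic~\cite{littman}.

\subsection{Contributions and Outline}
We work with memoryless channels, unquantised payloads, a constant price per packet, and decoders whose outputs do not distinguish loss from silence. The decoder of~\cite{sab} is of this kind. We construct a policy that converts the solution for perfect feedback into one for unreliable feedback, and we bound its overhead. For erased acknowledgements and sources that the decoder does not influence, the single-message factor $1/(1-\rho)$ turns out to be valid for all such sources exactly when $\lambda\le1/2$. For $\lambda>1/2$, our upper and lower bounds differ by a factor below two, and the exact value remains open. For controlled sources, we find the exact value for all channel parameters. We also derive the low-rate asymptote of the tradeoff for unstable Gauss--Markov sources.

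Section~\ref{sec:problem} states the problem. Sections~\ref{sec:main}--\ref{sec:comp} give the main results and discuss their meaning and implementation. Special cases and numerical values follow in Sections~\ref{sec:special} and~\ref{sec:num}, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\subsection{Preliminaries}
We write $x^+=\max\{x,0\}$, $\lambda^c=1-\lambda$, and $\rho^c=1-\rho$. The Euclidean norm is $|\cdot|$, and $\one\{\cdot\}$ is the indicator of an event. A private random seed, included in the encoder's information, represents any randomisation.

\section{Problem Statement}\label{sec:problem}
In this section, we describe a system that operates in slots $k=0,\dots,N-1$. In each slot, the encoder observes the source and may send one packet. The decoder then produces an output.

\subsection{Source Model}
The encoder observes a state $s_k$ in a Borel space. The output $a_k$ incurs a distortion $c_k(s_k,a_k)\ge0$, and $s_{k+1}$ is drawn from a kernel $P_k(\cdot\,|s_k,a_k)$. The source is \emph{autonomous} if the kernels do not depend on $a_k$.

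Every estimation problem is autonomous: take the history of measurements as $s_k$, and the conditional expected distortion as $c_k$. Our leading example is the Gauss--Markov source
\begin{equation}\label{eq:gm}
x_{k+1}=A_kx_k+w_k,\qquad y_k=C_kx_k+v_k,
\end{equation}
with $x_k\in\mathbb R^n$, where $x_0$ and the zero-mean noises are Gaussian and mutually independent. Singular covariances are allowed unless stated otherwise. Here we may take as $s_k$ the Kalman estimate $\check x_k=\E[x_k|y_0,\dots,y_k]$, which satisfies $\check x_{k+1}=A_k\check x_k+\xi_{k+1}$ with independent zero-mean Gaussian $\xi_k$. With the one-step delay of~\cite{sab}, the output is $a_k=\hat x_{k+1}$, and $c_k(s,a)=\E[|x_{k+1}-a|^2\,|\,\check x_k=s]$.

\subsection{Channel Model}
Let $u_k=1$ if a packet is sent in slot $k$, and $u_k=0$ otherwise. A sent packet is delivered if $\gamma_k=1$ and lost if $\gamma_k=0$. In either case, the encoder receives a report $z_k$ from a finite alphabet before the next slot.

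\begin{assumption}
The pairs $(\gamma_k,z_k)$ are drawn in every slot, whether or not it is used. They are i.i.d.\ and independent of the seed and of the randomness that drives the source. Moreover, $\Prb(\gamma_k=0)=\lambda\in(0,1)$.
\end{assumption}

A report $z$ is a \emph{confirmation} if $\Prb(\gamma_k=0|z_k=z)=0$, a \emph{denial} if this probability is one, and \emph{inconclusive} otherwise. Let $p$ and $q$ be the probabilities of a confirmation and of a denial. Feedback is \emph{perfect} if $p+q=1$. Otherwise,
\begin{equation}
\mu=\frac{\lambda-q}{1-p-q}
\end{equation}
is the probability of loss given that the report is inconclusive. We put $\mu=0$ for perfect feedback. The smallest positive value of $\Prb(\gamma_k=0|z_k=z)$ is denoted by $\mu_*$.

\begin{remark}
In~\cite{sab}, the report equals $\gamma_k$ with probability $\rho^c$ and is erased otherwise. For $\rho>0$, this gives $p=\lambda^c\rho^c$, $q=\lambda\rho^c$, and $\mu=\lambda$.
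\end{remark}

\subsection{A Comparison of Two Tradeoffs}
At the start of slot $k$, the decoder holds a \emph{plan} $\sigma_k\in\mathcal P_k$, which is a sequence of outputs for slots $k,\dots,N-1$. The initial plan is given. A packet carries an element of $\mathcal P_k$ chosen by the encoder, and replaces the held plan if it is delivered. The decoder outputs the first entry of its plan $\sigma$ and keeps the remainder $\sigma'$. We require that $\sigma'\in\mathcal P_{k+1}$ whenever $\sigma\in\mathcal P_k$.

\begin{remark}\label{rem:plans}
Constant plans describe a zero-order hold. The \emph{linear} plans $(A_kv,A_{k+1}A_kv,\dots)$, $v\in\mathbb R^n$, describe the decoder of~\cite{sab} with payload $v$. For~\eqref{eq:gm}, we take the initial plan generated by $\E x_0$.

For autonomous sources, \emph{unrestricted} plans reproduce every decoder whose output is a function of the delivered packets and their times, given its outputs when nothing arrives. Indeed, let the encoder draw a private copy of each past $\gamma_t$ from its law given $z_t$. It then sends the outputs that the given decoder would produce with those deliveries, the present one, and no later one. The event that the last delivery occurred in slot $t$ does not involve the earlier $\gamma$'s once the source, seed, and reports are fixed. Hence the expected distortion in every slot is unchanged.
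\end{remark}

A policy $\epsilon$ chooses $u_k$ and the payload from $s_0,\dots,s_k$, the reports received, and the seed. Put
\begin{equation}
\Rt(\epsilon)=\E\sum_ku_k,\qquad \Ds(\epsilon)=\E\sum_kc_k(s_k,a_k),
\end{equation}
and define the tradeoff curve and the optimal loss by
\begin{align}
r(D)&=\inf\{\Rt(\epsilon):\Ds(\epsilon)\le D\},\\
J(\alpha)&=\inf_\epsilon\{\Ds(\epsilon)+\alpha\Rt(\epsilon)\},\qquad\alpha>0.
\end{align}
We write $r^\circ$ and $J^\circ$ for the same quantities under perfect feedback, and $D_{\min}$ for the infimum of $\Ds$ under perfect feedback.

\begin{definition}[Value function for perfect feedback]
Given $\alpha>0$, let $V_N=0$. For a plan $\sigma$ with first entry $a$, let
\begin{align}
U_k(s,\sigma)&=c_k(s,a)+\textstyle\int V_{k+1}(\tilde s,\sigma')P_k(d\tilde s|s,a),\nonumber\\
F_k(s)&=\min_{\sigma\in\mathcal P_k}U_k(s,\sigma),\nonumber\\
\chi_k(s,\sigma)&=\lambda^c\big(U_k(s,\sigma)-F_k(s)\big),\nonumber\\
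V_k(s,\sigma)&=U_k(s,\sigma)-\big(\chi_k(s,\sigma)-\alpha\big)^+.\label{eq:dp}
\end{align}
A minimiser in the definition of $F_k$ is a \emph{fresh} plan. A plan $\sigma$ \emph{requests} a packet in slot $k$ if $\chi_k(s_k,\sigma)\ge\alpha$.
\end{definition}

\begin{assumption}\label{as:reg}
Never sending has finite expected distortion, the functions in~\eqref{eq:dp} are finite and measurable, and a fresh plan can be selected measurably.
\end{assumption}

This assumption is in force throughout. It holds for finite output sets with bounded distortions. It also holds for mean-square estimation of square-integrable sources with closed plan sets. In that case $U_k$ is continuous in the plan by dominated convergence, and it is coercive because a held plan survives to the end with probability at least $\lambda^N$.

\begin{definition}[Price of unreliable feedback]
For a given law of $(\gamma_k,z_k)$, let $\Pi$ be the least constant such that $r(D)\le\Pi\,r^\circ(D)$ for all autonomous sources, distortions, plan sets, initial plans, horizons, and $D>D_{\min}$. Let $\Pi_{\rm c}$ be the corresponding constant when the source need not be autonomous.
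\end{definition}

\section{Main Results}\label{sec:main}
In this section, we bound the two prices. For $p>0$, define
\begin{equation}\label{eq:kappa}
\kappa_0=\frac{\lambda^c}{p},\qquad\kappa_1=\frac{1-q}{p},\qquad
\frac1\kappa=\frac{\omega}{\kappa_0}+\frac{1-\omega}{\kappa_1},
\end{equation}
where $\omega=1$ if $\mu\le1/2$, and $\omega=(1-\mu)/\mu$ otherwise. Thus $1\le\kappa_0\le\kappa\le\kappa_1$, and $\kappa=\kappa_0$ when $\mu\le1/2$.

The \emph{list policy} $\epsilon^\alpha$ keeps a list of the plans that the decoder may hold, beginning with the initial plan. It sends a fresh plan whenever at least one listed plan requests a packet. After a confirmation, the plan just sent becomes the only entry. After an inconclusive report, it is appended. After a denial, it is discarded. At the end of each slot, every entry is replaced by its remainder.

\begin{theorem}\label{thm:upper}
Let $p>0$, $\alpha>0$, and $D>D_{\min}$. For every autonomous source,
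\begin{gather}
\Ds(\epsilon^\alpha)+\frac\alpha\kappa\Rt(\epsilon^\alpha)\le J^\circ(\alpha),\label{eq:lag}\\
r^\circ(D)\le r(D)\le\kappa\,r^\circ(D),\label{eq:curve}\\
\Ds(\epsilon^\alpha)+\alpha\Rt(\epsilon^\alpha)\le\Big(\kappa_0+1-\frac{\kappa_0}{\kappa}\Big)J^\circ(\alpha).\label{eq:loss}
\end{gather}
For every source, autonomous or not, \eqref{eq:lag} and~\eqref{eq:curve} hold with $\kappa_1$ in place of $\kappa$.
\end{theorem}
\begin{IEEEproof}
The argument has three steps.
\begin{enumerate}[(i)]
\item If only the packets requested by the plan actually held are charged, the loss of $\epsilon^\alpha$ is at most $J^\circ(\alpha)$.
\item In expectation, these make up at least a fraction $1/\kappa$ of all packets, or $1/\kappa_1$ for a controlled source.
\item Convexity gives~\eqref{eq:curve}, and a supermartingale bound on the number of confirmations gives~\eqref{eq:loss}.
\end{enumerate}
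The details are in the Appendix.
\end{IEEEproof}

The next theorem shows how sharp these bounds are.

\begin{theorem}\label{thm:price}
If $p=0$, then $\Pi=\Pi_{\rm c}=\infty$. If $p>0$, then
\begin{equation}\label{eq:price}
\Pi_{\rm c}=\kappa_1,\qquad\max\Big\{\kappa_0,\frac{1+\kappa_1}2\Big\}\le\Pi\le\kappa,
\end{equation}
and $\Pi=\kappa_0$ if and only if $\mu\le1/2$. The lower bounds on $\Pi$ already hold for scalar finite-state sources, squared error, and unrestricted plans. For $p>0$ and $\mu\le1/2$, the supremum of $J(\alpha)/J^\circ(\alpha)$ over autonomous problems also equals $\kappa_0$.
\end{theorem}
\begin{IEEEproof}
The Appendix gives three examples: a constant source, a martingale that usually returns to its prior mean, and a controlled source that echoes the decoder's first output.
\end{IEEEproof}

The factor $\kappa_0$ is also needed for standard sources. For a time-invariant source, let $\bar r(D)=\limsup_{N\to\infty}r(ND)/N$, where $r$ refers to horizon $N$. Define $\bar r^\circ$ in the same way.

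\begin{theorem}\label{thm:gm}
Let~\eqref{eq:gm} be time-invariant and detectable, with positive definite noise covariances. Suppose that the spectral radius $\zeta$ of $A$ satisfies $1<\zeta<\lambda^{-1/2}$, and that plans are linear or unrestricted. If $p>0$, then
\begin{equation}\label{eq:asym}
\lim_{D\to\infty}\bar r(D)\ln D=\frac{2\ln\zeta}{p},\qquad
\lim_{D\to\infty}\frac{\bar r(D)}{\bar r^\circ(D)}=\kappa_0.
\end{equation}
If $p=0$, then $\bar r(D)\ge2\ln\zeta/\ln(1/\mu_*)$ for all $D$.
\end{theorem}
\begin{IEEEproof}
At low rates, almost every window of length about $\ln D/(2\ln\zeta)$ must contain a confirmation, and each confirmation takes $1/p$ packets on average. The Appendix makes this precise.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
In this section, we explain the threshold and the scope of the results. The single-message count does not apply directly. Repetitions take time, the source moves meanwhile, and a plan that was worth sending may become worse than the plan that it was meant to replace. Therefore, neither ``lost'' nor ``delivered'' is a safe reading of an inconclusive report.

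The list policy serves all readings, and so it may waste packets on unlikely plans. After $j$ inconclusive reports, the listed plans have probabilities
\begin{equation}\label{eq:post}
\mu^j,\quad(1-\mu)\mu^{j-1},\quad\dots,\quad(1-\mu)\mu,\quad1-\mu,
\end{equation}
from oldest to newest. For $\mu\le1/2$, the oldest plan is the least likely. The most wasteful situation is then the one in which only that plan requests, and this is the single-message situation. For $\mu>1/2$, the second plan is less likely still, and a source can exploit it. A controlled source can do more harm, because its motion depends on the plan that is actually held.

The proof of Theorem~\ref{thm:upper} needs an unrequested packet to be harmless. This is why we exclude decoders whose outputs react to a detected loss, although the channel of~\cite{sab} permits them. We do not use the assertion in~\cite{sab} that such reactions are unnecessary. For the same reason, the payload is optimised. For vector sources, we do not claim that the fresh plan is generated by $\check x_k$; for scalar sources, we prove it below.

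\section{Computational Aspects}\label{sec:comp}
The only offline computation for $\epsilon^\alpha$ is the recursion~\eqref{eq:dp}. It does not involve the feedback law, so one computation serves all backward error rates. For~\eqref{eq:gm} with linear plans, $U_k$ depends only on the mismatch $\check x_k-v$. With $d_1$ grid points per coordinate and $d_0$ samples per expectation, the operation count is $\mathcal O(Nd_0d_1^n)$. The algorithm of~\cite{sab} also discretises a covariance matrix, with $d_2$ points per entry, and takes $\mathcal O(Nd_0d_1^nd_2^{n(n+1)/2})$. The saving is obtained by accepting the guarantee~\eqref{eq:loss} in place of optimality; discretisation error is ignored in this comparison.

Online, the encoder evaluates $\chi_k$ once per listed plan. The mean number of inconclusive reports before a confirmation is at most $(1-p-q)/p$. Hence the greatest length of the list between two confirmations has mean at most $\kappa_1$.

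\section{Special Cases}\label{sec:special}
In this section, we evaluate Theorems~\ref{thm:upper} and~\ref{thm:price} for three feedback models, and then sharpen the results for scalar sources.

\subsection{Erased Acknowledgements}
For the feedback of~\cite{sab} with $0<\rho<1$, we obtain $\Pi_{\rm c}=1+\rho/(\lambda^c\rho^c)$. If $\lambda\le1/2$, then $\Pi=1/\rho^c$. If $\lambda>1/2$, then
\begin{equation}\label{eq:bracket}
\frac1{\rho^c}<1+\frac{\rho}{2\lambda^c\rho^c}\le\Pi\le\frac{\lambda^c+\lambda\rho}{\lambda^c(1-\rho^2)}.
\end{equation}
The ratio of the two bounds on $\Pi$ tends to one as $\lambda\downarrow1/2$ or $\rho\uparrow1$. Although $\Pi$ diverges as $\lambda\uparrow1$, the factor in~\eqref{eq:loss} stays below $1+1/\rho^c$.

\subsection{Positive Acknowledgements Only}
Suppose that only deliveries are acknowledged, as in~\cite{planchon}, with erasure probability $0<\rho<1$. Then $p=\lambda^c\rho^c$ and $q=0$. Hence $\Pi_{\rm c}=1/(\lambda^c\rho^c)$, and $\Pi=1/\rho^c$ if and only if $\lambda\le\lambda^c\rho$. Moreover, $\Pi\ge1+\lambda/(2\lambda^c)$ however small $\rho$ is. Thus the worst-case price is discontinuous at $\rho=0$. By the previous case, negative acknowledgements remove this discontinuity.

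\subsection{Flipped Acknowledgements}
If the report is $\gamma_k$ passed through a binary symmetric channel with crossover probability in $(0,1)$, as in~\cite{tzortzis}, then $p=0$ and the price is infinite. For the sources of Theorem~\ref{thm:gm}, any positive crossover probability imposes a positive minimum packet rate. Erasures with $\rho<1$ do not.

\subsection{Scalar Sources}
We now consider exactly the payload and the decoder of~\cite{sab}.

\begin{proposition}\label{prop:scalar}
Let~\eqref{eq:gm} be scalar and possibly time-varying, let $p>0$, and require every packet to carry the linear plan generated by $\check x_k$.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:upper} holds in this class. The list policy needs only the largest and the smallest mismatch on its list.
\item For every $\lambda$ and every $D>D_{\min}$,
\begin{equation}
r(D)\le\frac{4\pi^2}{\pi^2-8}\,\kappa_0\,r^\circ(D).
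\end{equation}
\item For erased acknowledgements with $\lambda$ sufficiently close to one and $\rho=(1-\lambda)^3$, there is a time-varying source, with degenerate noises, such that $r(D)>\kappa_0r^\circ(D)$ for some $D>D_{\min}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}
The numerical constant in (ii) is below $22$. Scalar Gaussian sources therefore escape the divergence in~\eqref{eq:bracket}. By (iii), however, the exact factor $1/\rho^c$ does not extend to all $\lambda$ even for them.
\end{remark}

\section{Numerical Analysis}\label{sec:num}
Table~\ref{tab} evaluates our bounds at the channel parameters with $\rho<1$ in the temperature example of~\cite{sab}. By Proposition~\ref{prop:scalar}, the upper bounds apply to the optimal curves of that example. For instance, when $\lambda=0.4$ and $\rho=0.3$, an increase of $43\%$ in the packet rate restores the mean square error of perfect feedback. For the two larger values of $\lambda$, the upper bound exceeds the lower bound by less than $17\%$.

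\begin{table}[h]
\centering
\caption{The price $\Pi$ for erased acknowledgements (rounded)}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $\rho=0.01$ & $\rho=0.30$ & $\rho=0.70$\\
\midrule
$\lambda=0.2,\ 0.4$ & 1.010 & 1.429 & 3.333\\
$\lambda=0.6$ & 1.013--1.015 & 1.536--1.593 & 3.917--4.020\\
$\lambda=0.8$ & 1.025--1.040 & 2.071--2.418 & 6.833--7.451\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
In this article, we compared the optimal tradeoffs under perfect and unreliable feedback, for memoryless channels and decoders that treat loss as silence. Whenever deliveries can be confirmed, the two curves are within a source-independent factor in packet rate. We found the best factor for controlled sources, and for autonomous sources when an inconclusive report makes loss no more likely than delivery. The exact factor in the remaining case is open. Delayed reports and forward channels with memory are natural next questions, since both alter the probabilities in~\eqref{eq:post}.

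\section*{Appendix: Derivation of Main Results}
We begin with three lemmas on the list policy. Below, $U_k$, $V_k$, and $\chi_k$ without arguments are evaluated at $(s_k,\sigma_k)$, where $\sigma_k$ is the plan actually held.

\begin{lemma}\label{lem:credit}
We have $J^\circ(\alpha)=\E V_0$. Under any feedback, suppose that a policy sends only fresh plans and has $u_k=1$ whenever $\chi_k\ge\alpha$. Then
\begin{equation}\label{eq:credit}
\Ds+\E\sum_ku_k\min\{\chi_k,\alpha\}=J^\circ(\alpha).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal G_k$ contain the whole history, including past deliveries, up to the encoder's decision in slot $k$. Since $\gamma_k$ is independent of $\mathcal G_k$,
\[
\E[c_k+V_{k+1}|\mathcal G_k]\ge U_k-u_k\chi_k=V_k+(\chi_k-\alpha)^+-u_k\chi_k,
\]
with equality if $u_k=0$ or the payload is fresh. The right side is at least $V_k-\alpha u_k$, so summation gives $\Ds+\alpha\Rt\ge\E V_0$. Under perfect feedback, the encoder knows $\sigma_k$ and attains equality by sending a fresh plan exactly when $\chi_k\ge\alpha$. For a policy as in the statement, the right side equals $V_k-u_k\min\{\chi_k,\alpha\}$, and summation gives~\eqref{eq:credit}.
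\end{IEEEproof}

Confirmations divide the packets into \emph{cycles}. Each cycle ends with a confirmed packet, except possibly the last. Let $j_k$ be the number of inconclusive reports received in the current cycle before slot $k$. Let $b_k=1$ if no packet of that cycle has been delivered before slot $k$, and $b_k=0$ otherwise.

\begin{lemma}\label{lem:count}
If $p>0$, then, for every source and every policy,
\[
\E\sum_ku_kb_k\ge\frac{\Rt}{\kappa_0},\qquad
\E\sum_ku_k\one\{j_k=0\}\ge\frac{\Rt}{\kappa_1}.
\]
\end{lemma}
\begin{IEEEproof}
The variables $u_k$, $b_k$, and $j_k$ are independent of $(\gamma_k,z_k)$. In particular, the expected number of completed cycles is $p\Rt$. The first delivered packet of a completed cycle has $b_k=1$, so $\lambda^c\E\sum u_kb_k\ge p\Rt$. The first packet of a completed cycle that is not denied has $j_k=0$, so $(1-q)\E\sum u_k\one\{j_k=0\}\ge p\Rt$.
\end{IEEEproof}

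\begin{lemma}\label{lem:wanted}
Under $\epsilon^\alpha$, the quantity $\Rt'=\E\sum_k\one\{\chi_k\ge\alpha\}$ is at least $\Rt/\kappa_1$. For an autonomous source, it is at least $\Rt/\kappa$.
\end{lemma}
\begin{IEEEproof}
The held plan is always listed. When $j_k=0$, it is the only entry, so $u_k=1$ implies $\chi_k\ge\alpha$. Lemma~\ref{lem:count} gives the first claim.

For an autonomous source, condition on its entire path and on the type of every report (confirmation, denial, or inconclusive). This fixes all decisions and lists. The variables $\gamma_t$ with inconclusive reports remain independent, and each is zero with probability $\mu$. The entries of the list are therefore held with the probabilities~\eqref{eq:post} for $j=j_k$, and $b_k$ has conditional mean $\mu^{j_k}$. Each of these probabilities is at least
\[
\omega\mu^{j_k}+(1-\omega)\one\{j_k=0\}.
\]
If $u_k=1$, some entry requests a packet. Consequently,
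\[
\Rt'\ge\omega\E\sum_ku_kb_k+(1-\omega)\E\sum_ku_k\one\{j_k=0\},
\]
and Lemma~\ref{lem:count} gives $\Rt'\ge\Rt/\kappa$.
\end{IEEEproof}

We can now prove the three theorems.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\underline{\it Step 1.} The list policy satisfies the hypotheses of Lemma~\ref{lem:credit}. Since $\sigma_k\in\mathcal P_k$, we have $\chi_k\ge0$. Hence $\Ds+\alpha\Rt'\le J^\circ(\alpha)$.

\underline{\it Step 2.} Lemma~\ref{lem:wanted} now gives~\eqref{eq:lag}, and its version with $\kappa_1$.

\underline{\it Step 3.1.} An encoder with perfect feedback can simulate the reports, so $r^\circ\le r$. As $\Rt\le N$, we have $J^\circ(\alpha)\to D_{\min}$ when $\alpha\downarrow0$. By~\eqref{eq:lag}, $r$ is therefore finite on $(D_{\min},\infty)$. It is non-increasing, vanishes for large arguments, and is convex because the seed can mix policies.

If $r(D)=0$, there is nothing to prove. Otherwise, $r$ has a subgradient $-1/\tilde\alpha<0$ at $D$. Thus
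\[
D+\tilde\alpha r(D)\le J(\tilde\alpha)\le J^\circ(\kappa\tilde\alpha)\le D+\kappa\tilde\alpha r^\circ(D),
\]
where the middle inequality follows from~\eqref{eq:lag}. This proves~\eqref{eq:curve}. The argument with $\kappa_1$ is identical.

\underline{\it Step 3.2.} Let the source be autonomous. Call the encoder idle if it has sent nothing since the last confirmation, or since the start. If it is idle after slot $k$, let $Y_k$ be $U_k(s_k,\cdot)$ evaluated at the plan used in that slot. Otherwise, let $Y_k=F_k(s_k)$. Put $Y_{-1}=J^\circ(\alpha)$, and let $i_k$ indicate that slot $k$ carries the first packet of a cycle. We claim that
\begin{equation}\label{eq:super}
\E\big[Y_k+(\alpha/\lambda^c)i_k\big]\le\E Y_{k-1}.
\end{equation}
Condition on the history through slot $k-1$.

Suppose that the encoder is idle. Then $Y_{k-1}$ is at least the conditional mean of $V_k$. If no packet is sent in slot $k$, then $V_k=U_k=Y_k$. If one is sent, then $\chi_k\ge\alpha$, and $Y_k=F_k(s_k)$ for every report. In that case,
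\[
V_k=F_k(s_k)+\alpha+\frac{\lambda}{\lambda^c}\chi_k\ge Y_k+\frac\alpha{\lambda^c}.
\]
Suppose that the encoder is not idle. Then $i_k=0$, $Y_{k-1}=F_{k-1}(s_{k-1})$, and $Y_k=F_k(s_k)$. Autonomy, $c_{k-1}\ge0$, and $V_k(s,\cdot)\ge F_k(s)$ imply that $Y_{k-1}$ is at least the conditional mean of $Y_k$. This proves~\eqref{eq:super}.

Summing~\eqref{eq:super} and using $\E\sum i_k\ge p\Rt$, we get $\alpha\Rt\le\kappa_0J^\circ(\alpha)$. Multiplying this by $1-1/\kappa$ and adding~\eqref{eq:lag} gives~\eqref{eq:loss}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:price}]
The upper bounds follow from Theorem~\ref{thm:upper}. In Steps 1 and 2, the encoder observes $x_k$, the distortion is $(x_{k+1}-a_k)^2$, plans are unrestricted, and the initial plan is zero.

\underline{\it Step 1.} Let $x_0=\pm1$ with equal probabilities, and $x_k=x_0$ for all $k$. With perfect feedback, sending until delivery gives $\Rt\le1/\lambda^c$ and $\Ds<1/\lambda^c$.

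For any policy under the given feedback and any integer $K\ge1$, consider the event that at most $K$ packets are sent and none is confirmed. By Markov's inequality, its probability is at least $1-(p+1/K)\Rt$. Given this event, all packets are lost with probability at least $\mu_*^K$, and then the distortion is $N$. Hence
\[
(p+1/K)\Rt\ge1-\Ds/(N\mu_*^K).
\]
Take $D=1/\lambda^c$, and let $N\to\infty$ and then $K\to\infty$. We obtain $\Pi\ge\kappa_0$ if $p>0$, and $\Pi_{\rm c}\ge\Pi=\infty$ if $p=0$. For $p>0$, the same inequality gives $\liminf_NJ(\alpha)\ge\alpha/p$, while $J^\circ(\alpha)\le(\alpha+1)/\lambda^c$. Letting $\alpha\to\infty$ proves the claim about losses.

\underline{\it Step 2.} Keep $x_0=\pm1$. Let $x_1=x_0/\eta$ with probability $\eta\in(0,1)$ and $x_1=0$ otherwise, and let $x_k=x_1$ afterwards. With $x_{-1}=0$, this process is a martingale. Let $\ell(k)$ be the last slot $t\le k$ with $\gamma_t=1$, used or not, and let $\ell(k)=-1$ if there is none. The output $a_k$ is determined by the channel variables, the seed, and the source up to time $\ell(k)$. Therefore,
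\[
\E(x_{k+1}-a_k)^2=\E(x_{k+1}-x_{\ell(k)})^2+\E(x_{\ell(k)}-a_k)^2.
\]
With perfect feedback, sending the constant plan $x_k$ whenever it differs from the held plan gives $a_k=x_{\ell(k)}$. It follows that a policy attains $D_{\min}$ exactly when $a_k=x_{\ell(k)}$ almost surely for all $k$. The policy just described sends after slot $0$ with probability at most $\lambda^c+\eta$, so $r^\circ(D_{\min})\le2+\eta/\lambda^c$.

Now take a policy that attains $D_{\min}$ under the given feedback. On $\{u_k=0\}$, the output does not depend on $\gamma_k$, so it equals both $x_k$ and $x_{\ell(k-1)}$ almost surely. The encoder must therefore send whenever its information gives positive probability to $x_k\ne x_{\ell(k-1)}$. This applies to slot $0$. It also applies to slot $k\ge1$ if $x_1=0$, the first packet was not denied, and no later packet has been confirmed, because $\ell(k-1)=0$ is then possible. Hence
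\[
r(D_{\min})\ge1+(1-\eta)(1-q)\sum_{k=1}^{N-1}(1-p)^{k-1}.
\]
Clipping plans to $[-1/\eta,1/\eta]$ does not increase the distortion, and there are finitely many observation histories. The pairs $(\Rt,\Ds)$ of clipped policies thus form the convex hull of a compact set. Hence $r(D)\to r(D_{\min})$ as $D\downarrow D_{\min}$. Letting $N\to\infty$ and $\eta\downarrow0$ gives $\Pi\ge(1+\kappa_1)/2$.

This bound exceeds $\kappa_0$ exactly when $\lambda-q>\lambda^c-p$, that is, when $\mu>1/2$. The stated equivalence follows.

\underline{\it Step 3.} Let outputs be binary, let plans be constant, and let the initial plan be $0$. Put $c_0=\one\{a_0\ne1\}$. The state $s_1$ equals $a_0$, flipped independently with probability $\eta\in(0,1)$. For $k\ge1$, put $s_k=s_1$ and $c_k=\one\{a_k\ne s_1\}$.

Every policy has $c_0=1$ when $\gamma_0=0$. It has $c_k=1$ when the flip occurs and $\gamma_1=\dots=\gamma_k=0$. With perfect feedback, all other distortion is avoided by sending $1$ in slot $0$ and then sending $s_1$ while the held plan is wrong. Hence $r^\circ(D_{\min})\le1+\eta/\lambda^c$.

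Any policy that attains $D_{\min}$ must send $1$ in slot $0$. It must also send in slot $k$ whenever the event that the flip occurred and $\gamma_1=\dots=\gamma_{k-1}=0$ has positive conditional probability. This is so if the first report was inconclusive and no confirmation has followed. Thus
\[
r(D_{\min})\ge1+(1-p-q)\sum_{k=1}^{N-1}(1-p)^{k-1}.
\]
The achievable region is a polygon, so $r$ is again right-continuous at $D_{\min}$. Letting $N\to\infty$ and $\eta\downarrow0$ gives $\Pi_{\rm c}\ge\kappa_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gm}]
\underline{\it Step 1.} Let $p>0$, and choose $\bar\zeta>\zeta$ with $\lambda\bar\zeta^2<1$. At the start and after each confirmation, stay silent for $L$ slots. Then send the plan generated by $\check x_k$ in every slot until the next confirmation. There are at most $N/L$ confirmations, so $\Rt\le N/(pL)$.

A given window of $i\ge L$ slots contains no delivery with probability at most $\lambda^{i-L}$. The policy is independent of the source, and the Kalman error covariance is bounded. Hence the mean square error $i$ slots after the last delivery, or after the start, is at most a constant times $\bar\zeta^{2i}$. It follows that $\Ds\le cN\bar\zeta^{2L}$, with $c$ independent of $N$ and $L$. Choose the largest $L$ with $c\bar\zeta^{2L}\le D$, and let $D\to\infty$ and then $\bar\zeta\downarrow\zeta$. This gives $\limsup\bar r(D)\ln D\le2\ln\zeta/p$.

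\underline{\it Step 2.} Take any policy, integers $L,K\ge1$, and $\eta\in(0,1)$. For $L<k\le N$, consider the window of slots $k-L,\dots,k-1$. Let $\bar x_k$ be the estimate of $x_k$ in the plan held at the start of this window. Then $x_k-\bar x_k$ is the sum of $A^Lw_{k-L-1}$ and an independent vector. Along some unit vector, the first term has variance at least $\nu\zeta^{2L}$, where $\nu>0$ is the least eigenvalue of the process noise covariance. Consequently,
\[
\Prb\big(|x_k-\bar x_k|^2\le\eta^2\nu\zeta^{2L}\big)\le\eta.
\]
Let $E_k$ be the event that $|x_k-\bar x_k|^2>\eta^2\nu\zeta^{2L}$ and that the window contains at most $K$ packets, none confirmed. If $n_k$ is the mean number of packets in the window, then $\Prb(E_k)\ge1-\eta-(p+1/K)n_k$.

Condition on the source, the measurements, the seed, all reports, and the deliveries before the window. This determines $E_k$. On that event, all packets in the window are lost with conditional probability at least $\mu_*^K$, in which case $\hat x_k=\bar x_k$. Thus $\E|x_k-\hat x_k|^2\ge\mu_*^K\eta^2\nu\zeta^{2L}\Prb(E_k)$. Summing over $k$, using $\sum n_k\le L\Rt$, and letting $N\to\infty$, we find
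\begin{equation}\label{eq:window}
\Big(p+\frac1K\Big)L\,\bar r(D)\ge1-\eta-\frac{D}{\eta^2\nu\mu_*^K\zeta^{2L}}.
\end{equation}

If $p>0$, fix $K$ and $\eta$, and take $L=\ln D/(2\ln\zeta)+\mathcal O(1)$ such that the last term is at most $\eta$. Letting $D\to\infty$, $K\to\infty$, and $\eta\downarrow0$ gives the first limit in~\eqref{eq:asym}. Perfect feedback has $p=\lambda^c$, which gives the second. If $p=0$, take $K=\lfloor cL\rfloor$ with $0<c<2\ln\zeta/\ln(1/\mu_*)$, and let $L\to\infty$. Then~\eqref{eq:window} gives $\bar r(D)\ge(1-\eta)c$, and the last claim follows.
\end{IEEEproof}

The proof of Proposition~\ref{prop:scalar} needs two facts about Gaussian variables.

\begin{lemma}\label{lem:concave}
If $\phi:[0,\infty)\to[0,\infty)$ is non-decreasing and concave, and $\xi$ is a zero-mean Gaussian variable, then $y\mapsto\E\phi((\sqrt y+\xi)^2)$ is non-decreasing and concave.
\end{lemma}
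\begin{IEEEproof}
The case $\xi=0$ is trivial, so assume unit variance by scaling. By the Poisson representation of the noncentral chi-square law, $(\sqrt y+\xi)^2$ has the law of $\xi^2+T_y$. Here $T$ is an independent compound Poisson process of rate $1/2$ with $\chi^2_2$ jumps. Its increments are non-negative, stationary, and independent. Hence $\E[\phi(\xi^2+T_{y+h})-\phi(\xi^2+T_y)]$ is non-negative and non-increasing in $y$ for every $h>0$.
\end{IEEEproof}

We use the following result~\cite{karlin}. Suppose that a density on a product of intervals satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, with coordinatewise maximum and minimum. Then non-decreasing functions are non-negatively correlated. Also, the conditional mean of a non-decreasing function given one coordinate is non-decreasing in that coordinate.

\begin{lemma}\label{lem:walk}
Let $X_0=\pm1$, and let $X$ have independent zero-mean Gaussian increments. Whenever the conditioning event has positive probability,
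\[
\E\big[X_m^2\,\big|\,|X_1|<1,\dots,|X_m|<1\big]\ge1-8/\pi^2.
\]
\end{lemma}
\begin{IEEEproof}
The case $m=0$ is trivial. Otherwise, realise $X$ as a Brownian motion $B$ sampled at times up to $t>0$. The transition density of $|B|$ over time $\tau$ is proportional to $e^{-(x^2+y^2)/(2\tau)}\cosh(xy/\tau)$. Its logarithm has a non-negative mixed derivative for $x,y\ge0$. Thus the finite-dimensional densities of $|B|$ satisfy the inequality above, also after restriction to a box.

By the cited result, the conditional mean of $B_t^2$ cannot increase if we impose $|B|<1$ at further times in $(0,t)$, or if we lower $|B_0|$. Give $B_0$ the density $(\pi/4)\cos(\pi x/2)$ on $[-1,1]$, and let the constraint times become dense. This density is the principal Dirichlet eigenfunction of the interval, so it is also the density of $B_t$ conditioned on staying in the interval. Its second moment is $1-8/\pi^2$.
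\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:scalar}]
\underline{\it Part (i).} In terms of the mismatch $e=\check x_k-v$, the recursion~\eqref{eq:dp} for linear plans reads
\begin{align*}
U_k(e)&=A_k^2e^2+\text{const}+\E V_{k+1}(A_ke+\xi_{k+1}),\\
V_k(e)&=\min\{U_k(e),\ \alpha+\lambda U_k(e)+\lambda^cF_k\}.
\end{align*}
By Lemma~\ref{lem:concave} and backward induction, $U_k$, $V_k$, and $\chi_k$ are non-decreasing concave functions of $e^2$. In particular, $v=\check x_k$ generates a fresh plan. The list policy and the optimal policy for perfect feedback thus lie in the restricted class, and the proof of Theorem~\ref{thm:upper} applies within it. Some entry requests a packet exactly when one of the two extreme mismatches does. Between packets, all mismatches undergo the same affine map, so the extremes can be updated on their own.

\underline{\it Part (ii).} Let $e_k$ be the mismatch of the last confirmed plan, or of the initial plan if there is none. Put $M_0=|e_0|$ and
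\[
e_{k+1}=A_ke_k+\xi_{k+1},\quad M_{k+1}=\max\{|A_k|M_k,|e_{k+1}|\},
\]
where $e_k$ and $M_k$ are replaced by zero if slot $k$ brings a confirmation. Consider the policy that sends exactly when $\chi_k(2M_k)\ge\alpha$.

A plan delivered in an earlier slot $t$ of the current cycle has mismatch $e_k-A_{k-1}\cdots A_te_t$, whose modulus is at most $2M_k$. Hence Lemma~\ref{lem:credit} applies. If $u_kb_k=1$, the held mismatch is $e_k$ and $M_k>0$. Concavity and $\chi_k(0)=0$ then give
\[
\min\{\chi_k(e_k),\alpha\}\ge\alpha e_k^2/(4M_k^2).
\]

Condition on all channel variables, on the last index $t\le k$ with $|e_t|=M_t$, and on the measurements up to $t$. There is no confirmation in slots $t,\dots,k-1$, since it would give a later such index. Hence $M_i=|A_{i-1}\cdots A_t|M_t$ for $t<i\le k$, and $u_kb_k$ is determined. The only condition on the later noises is that $|e_i|<M_i$ for $t<i\le k$. After division by $A_{i-1}\cdots A_tM_t$, Lemma~\ref{lem:walk} shows that $e_k^2/M_k^2$ has conditional mean at least $1-8/\pi^2$ on $\{u_kb_k=1\}$. Lemmas~\ref{lem:credit} and~\ref{lem:count} now yield
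\[
\Ds+\frac{\pi^2-8}{4\pi^2}\,\frac{\alpha}{\kappa_0}\,\Rt\le J^\circ(\alpha).
\]
Step 3.1 in the proof of Theorem~\ref{thm:upper} completes this part.

\underline{\it Part (iii).} Put $\delta=\lambda^c$, $\rho=\delta^3$, and $H=\delta^{-3/2}$. Let $G_0$ and $G_1$ be independent standard Gaussian variables. The source is observed exactly, with $x_0=G_0$ and $x_k=g_k(G_0+G_1)$ for $k\ge1$. Take $g_N^2=H$. For fixed $\delta$, we will take $N$ large, then $g_2,\dots,g_{N-1}>0$ small, and $g_1$ large. The errors that vanish in these limits are written $o(1)$. We compare $J^\circ(\delta)$ with $J(p)$, where $p=\delta\rho^c$, after subtracting from both the unavoidable distortion $g_1^2(1+\lambda)$ at time $1$.

Let $X=H(G_0+G_1)^2$ and $Y=HG_1^2$. These are the final distortions if no packet, or only that of slot $0$, is delivered. Put $\psi(S)=(1-S)^+$ and $\Psi=\E[\lambda\psi(X)+\delta\psi(Y)]$. With perfect feedback, send in slot $0$, and then send until delivery if the final distortion would exceed one. This gives
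\begin{equation}\label{eq:J0}
J^\circ(\delta)\le\delta+1-\Psi+o(1).
\end{equation}

With erasures, let $S$ be the encoder's conditional mean of the final distortion if it sends nothing more. From slot $1$ onward, a packet sets $S$ to zero, leaves it unchanged, or multiplies it by $\lambda$, with probabilities $p$, $q$, and $\rho$. Put $\beta=\rho/(p+\rho)\le\delta^2$ and
\[
f(S)=\inf_{j\ge0}\{1-\beta^j(1-\lambda^jS)\}.
\]
Then $f(0)=0$, $f(S)\le S$, and $f(S)\le p+qf(S)+\rho f(\lambda S)$. By backward induction, the remaining loss is at least $f(S)$. Silence in slot $0$ adds $g_1^2\delta G_0^2$ to the conditional distortion, so its probability tends to zero for policies with bounded loss as $g_1\to\infty$. Therefore,
\begin{multline}\label{eq:J1}
J(p)\ge p+\rho^c\E[\lambda f(X)+\delta f(Y)]\\+\rho\E f(\lambda X+\delta Y)-o(1).
\end{multline}

Separating the terms $j=0$, $j=1$, and $j\ge2$ gives
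\[
1-f(S)\le\psi(S)+\rho\one\{\rho^c<S<1/\lambda\}+\beta^2.
\]
Here we used $\beta\delta\le\rho$ and $(1-\beta)/(1-\beta\lambda)=\rho^c$. For $S=X$ or $Y$, the indicator has mean $\mathcal O(\delta)$, because the logarithm of a $\chi_1^2$ variable has a bounded density. Also, $\beta^2\le\rho\delta$. Subtracting~\eqref{eq:J0} from~\eqref{eq:J1} thus gives
\[
J(p)-J^\circ(\delta)\ge\rho\big(\Psi-\E\psi(\lambda X+\delta Y)-\mathcal O(\delta)\big)-o(1).
\]
For small $\delta$, we have $\Psi\ge cH^{-1/2}=c\delta^{3/4}$ with an absolute constant $c>0$. Since $(G_0+G_1,G_1)$ has a bounded density, $\E\psi(\lambda X+\delta Y)=\mathcal O(H^{-1}\delta^{-1/2})=\mathcal O(\delta)$. Hence $J(\rho^c\delta)>J^\circ(\delta)$ for every sufficiently small $\delta$ and suitable $N$ and $g_k$.

Finally, restore the subtracted constant, and let $(R_0,D_0)$ attain $J^\circ(\delta)$. Since $D+\rho^c\delta\,r(D)\ge J(\rho^c\delta)$, we have $\rho^cr(D)>R_0\ge r^\circ(D)$ for all $D>D_0$ sufficiently close to $D_0$.
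\end{IEEEproof}

\end{document}
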